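# Space without Counting: A Short Proof of the Expressive Power of Stratified Linear Higher-Order Datalog

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charalambidis, Kostopoulos and Rondogiannis proved that, for every $k\ge 1$, the generic queries expressible in $(k+1)$-order Stratified Linear Datalog$^\neg$ are exactly those in $(k-1)$-EXPSPACE, with no order assumed on the database. We give a simpler proof. The original simulation of Turing machines builds a hierarchy of number systems to address the tape. We observe that a linear order on the addresses has the same type-theoretic order as the tape contents, so the program can guess it. The simulation then needs no arithmetic and no induction on $k$. It consists of fifteen rule schemes in three strata, the same schemes for every $k$. Both directions of the theorem rest on one reachability lemma, which we derive directly from the definition of stable models.

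## 1 Introduction

A basic question about a fragment of logic programming is which queries it can express. For Higher-Order Datalog with negation, the answer depends on the order of the program and on the form of its recursion. For $k\ge1$, programs of order $k+1$ capture $k$-EXPTIME under the well-founded semantics (Charalambidis et al. 2025). Charalambidis, Kostopoulos and Rondogiannis (2026), cited below as CKR, showed that stratified programs with linear recursion capture space classes instead.

**Main Theorem (CKR).** *Let $k\ge1$. A generic query is expressible by a $(k+1)$-order Stratified Linear Datalog$^\neg$ program if and only if it belongs to $(k-1)$-EXPSPACE. The input database is not assumed to be ordered.*

The theorem has close relatives in descriptive complexity. First-order linear recursion corresponds to transitive closure (Consens and Mendelzon 1990; Grädel 1992), and second-order logic with transitive closure captures PSPACE (Harel and Peleg 1984; Immerman 1987). Milchior (2014) and Bruse et al. (2025) characterize the higher space classes by higher-order logics with transitive closure or partial fixpoints. We use none of these results.

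The main task in the proof is to arrange a very large set of addresses into a tape. CKR use *counting modules*, in the tradition of Jones (2001). Starting from an order on the constants, they define numbers, comparison and successor at each type from those at the type below. They then convert the addresses of the input into the largest of these number systems. Bruse et al. also lift an order one type at a time.

This construction can be omitted. If addresses have order $k-1$, then the tape contents, a set of addresses, have order $k$. A binary relation on addresses also has order $k$. So a program that can store the tape can also guess a linear order on it, and any such order will do. Table 1 shows the effect on the proof.

*Table 1. The two proofs. An indexed family of rules, such as the transition rules, counts as one scheme.*

| | CKR | This paper |
|---|---|---|
| Order on addresses | built by induction on types | guessed |
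| Input | converted to the top number system | read from the database |
| Rule schemes | $37+10(k-1)$ | 15, seven of them used at two types |
| Strata | number grows with $k$ | 3 |
| Uses of recursion | comparison, conversion, machine steps | machine steps |
| Link to stable models | splitting sets, reducts, a bijection of models | one prefixpoint argument |

The proof has three parts.

- **Linearity as reachability.** An atom is true exactly when it reaches a sink in a graph determined by the lower strata. This lemma serves both directions.
- **Lower bound without counting.** We simulate a machine on a tape whose order is guessed. Only the type of the addresses depends on $k$.
- **Upper bound by path halving.** We test the edges of the graph by exhaustive search and apply the recursion of Savitch (1970).

Several ingredients are borrowed. Guessing an order goes back to Fagin (1974), and, to the best of our recollection, Hull and Su (1988) quantify over orders on complex objects for the same purpose. Reading the input through a tuple of variables follows Immerman (1987). From CKR we keep the use of one predicate per machine state and the update of the tape by partial application. We also keep the definitions of order and successor that they apply to constants. Our upper-bound algorithm is essentially theirs, with a shorter justification. We use none of their lemmas, and we import only the basic facts about stable models stated in Appendix A.

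Sections 2 and 3 define the language and state the reachability lemma. Sections 4 and 5 prove the two directions of the Main Theorem. Appendix A gives the formal semantics and proves the lemma.

## 2 Higher-Order Datalog with Negation: Preliminaries

We use the language of Bogaerts et al. (2024).

**Definition 1.** A *type* is either $\iota$, the type of individuals, or a *predicate type* $\rho_1\to\cdots\to\rho_m\to o$, where $m\ge0$ and the $\rho_i$ are types. The *order* of $\iota$ is $0$. The order of a predicate type is the least positive integer greater than the orders of all its $\rho_i$.

**Definition 2.** *Expressions* are built from typed variables, individual constants and predicate constants by well-typed application. We write $h(E_1,\dots,E_t)$ for the possibly partial application $h\,E_1\cdots E_t$. An *atom* is an expression of type $o$. A *literal* is an atom, an equality between expressions of type $\iota$, or the negation of either. A *rule* has the form
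$$p(R_1,\dots,R_m)\leftarrow L_1,\dots,L_t,$$
where the head is an atom, $p$ is a predicate constant, the $R_i$ are distinct variables and the $L_i$ are literals. A *program* is a finite set of rules. It is *$(k+1)$-order* if its variables have order at most $k$ and its predicate constants have order at most $k+1$.

The *values* of type $\iota$ are the individual constants of the program, which form its universe $U$. The values of a predicate type are all the relations on the values of its argument types. A variable that occurs only in the body of a rule is read existentially, whatever its type.

**Example 1.** The rule `neq(X,Y) :- P(X), not P(Y)` says that some set contains `X` but not `Y`. This is Leibniz's definition of inequality, and it works at every type. ∎

## 3 Stratified Linear Higher-Order Datalog$^\neg$

**Definition 3.** A program is *stratified* if each predicate constant can be assigned a natural number, its *stratum*, so that in every rule with head predicate $p$:

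1. no predicate constant in the body has a higher stratum than $p$;
2. every predicate constant under a negation or inside an argument has a lower stratum than $p$.

It is *stratified linear* if the strata can be chosen so that, in addition, each body has at most one literal containing a predicate constant of the stratum of its head.

A stratified program has a unique stable model $M$ (see Appendix A). Truth will always mean truth in $M$.

In a stratified linear program, every rule whose head is in stratum $j$ has one of the forms
$$p(\bar R)\leftarrow B\qquad\text{or}\qquad p(\bar R)\leftarrow B,\ q(\bar E),$$
where $q$ is in stratum $j$, and the literals $B$ and the arguments $\bar E$ mention only lower strata.

**Definition 4.** A *goal* $p(\bar v)$ is a predicate constant together with values for all its arguments. The vertices of the graph $G_j$ are the goals of stratum $j$ and a sink $\top$. Each rule of stratum $j$, and each assignment $\theta$ to its variables that makes $B$ true, contributes an edge from $p(\theta\bar R)$. For a rule of the first form, the edge leads to $\top$. For a rule of the second form, it leads to $q(\bar v)$, where $\bar v$ are the values of $\bar E$ under $\theta$ and $M$.

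**Lemma 1.** *In a stratified linear program, a goal of stratum $j$ is true if and only if it has a path to $\top$ in $G_j$.*

The proof is in Appendix A. In particular, a predicate whose rules all have the first form holds exactly when one of its bodies can be satisfied.

A *database* is a finite set of ground atoms over a fixed finite set of first-order predicates. Throughout, $n$ is the number of its constants, and as usual the universe is nonempty. A *query* $\mathcal Q$ maps databases over input predicates to databases over output predicates. It is *generic* if it commutes with renamings of constants, in which case $\mathcal Q(D)$ mentions only constants of $D$.

A program $\mathsf P$ with no input predicate in a head *expresses* the query that maps $D$ to the true output atoms of $\mathsf P\cup D$. Here a fact $e(a_1,\dots,a_m)$ stands for the rule $e(X_1,\dots,X_m)\leftarrow X_1=a_1,\dots,X_m=a_m$. We may assume that stratum $0$ consists of the input predicates alone.

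Put $\exp_0(x)=x$ and $\exp_{i+1}(x)=2^{\exp_i(x)}$. A query belongs to *$(k-1)$-EXPSPACE* if a deterministic Turing machine decides whether $p(\bar a)\in\mathcal Q(D)$ in space $\exp_{k-1}(\mathrm{poly}(n))$. The input is encoded by numbering the constants and listing the truth tables of $D$, followed by $p$ and the numbers of $\bar a$. Encodings that can be translated into each other in polynomial space give the same class.

## 4 Simulation of Turing Machines on a Guessed Tape

**Theorem 1.** *Let $k\ge1$. Every generic query in $(k-1)$-EXPSPACE is expressed by a $(k+1)$-order Stratified Linear Datalog$^\neg$ program without individual constants. The program has three strata above the database, and only the highest is recursive.*

Fix such a query $\mathcal Q$. We may assume that it has a single output predicate `out`, since several can be treated side by side with disjoint auxiliary predicates. Fix $r\ge1$ at least as large as the arity of every input predicate. We simulate a machine with a read-only input tape, indexed by $U^r$, and a binary work tape, indexed by the values of a suitable type.

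### 4.1 Representation of the work tape

It is convenient to treat $\iota^m$ as a type of order $0$. A variable of this type abbreviates $m$ individual variables, and an argument of this type abbreviates $m$ arguments. For a constant $d\ge1$, chosen in Section 4.2, put
$$\tau_0=\iota^d,\qquad \tau_{i+1}=\tau_i\to o,\qquad \tau=\tau_{k-1}.$$
The type $\tau$ has order $k-1$ and exactly $N=\exp_{k-1}(n^d)$ values, which we call *addresses*. Both $\tau\to o$ and $\tau\to\tau\to o$ have order $k$. Hence our program may use variables for sets of addresses and for binary relations on addresses.

The following rules make sense for any common type of `X`, `Y`, `Z` and `F`.

```
(1)  neq(X,Y)    :- P(X), not P(Y).
(2)  bad(O,F)    :- O(X,X).
(3)  bad(O,F)    :- O(X,Y), O(Y,Z), not O(X,Z).
(4)  bad(O,F)    :- neq(X,Y), not O(X,Y), not O(Y,X).
(5)  bad(O,F)    :- O(X,F).
(6)  gap(O,X,Y)  :- O(X,Z), O(Z,Y).
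(7)  succ(O,X,Y) :- O(X,Y), not gap(O,X,Y).
```

The literal `not bad(O,F)` holds exactly when `O` is a strict linear order with least element `F`. For such an order, `succ(O)` is its successor relation. We take copies of (1)–(5) at the types $\iota$ and $\tau$, and copies of (6)–(7) at $\iota^r$ and $\tau$. The arguments determine which copy is meant.

The contents of the work tape are the set `T` of addresses that hold a 1. We write on the tape with the following rules.

```
(8)  write_0(T,Y,Z) :- T(Z), neq(Y,Z).
(9)  write_1(T,Y,Z) :- T(Z).
(10) write_1(T,Y,Z) :- not neq(Y,Z).
```

Thus `write_0(T,Y)` denotes $T\setminus\{Y\}$ and `write_1(T,Y)` denotes $T\cup\{Y\}$. A predicate `blank` of type $\tau\to o$, which has no rules, denotes the empty set.

### 4.2 Representation of the input

An order `O` on $U$ induces the lexicographic order `lex(O)` on $U^r$. Rule (11) has one instance for each $i=1,\dots,r$. In (12), `X` and `X'` have type $\iota^r$.

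```
(11) lex(O,X_1,...,X_r,Y_1,...,Y_r) :-
         X_1=Y_1, ..., X_{i-1}=Y_{i-1}, O(X_i,Y_i).
(12) more(L,X) :- L(X,X').
```

Let `A` be a tuple of individual variables, one for each argument of `out`, and let `X` be the tuple `X_1,...,X_r`. The *tests* are the following literals:

- `e(X_1,...,X_m)`, for each input predicate `e`, where $m$ is its arity;
- `X_1=A_i`, for each component `A_i` of `A`;
- `more(L,X)`.

Fix a database $D$, a value $\bar a$ for `A` and a strict linear order $O$ on $U$, and let `L` be `lex(O)`. The word $w(D,\bar a,O)$ has one letter for each $x\in U^r$, in lexicographic order. That letter is the vector of truth values of the tests when `X` is $x$. The alphabet does not depend on $D$, and the last letter is the only one whose `more` bit is false.

From this word one can compute, in polynomial space, the encoding of $D$ and `out`$(\bar a)$ in which the constants are numbered according to $O$. Consider a machine that copies the word to its work tape, performs this translation and runs the decider for $\mathcal Q$. Since $\mathcal Q$ is generic, it has the following property.

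**(a)** For every strict linear order $O$ on $U$, the machine started in state $s_0$ on $w(D,\bar a,O)$ reaches its state *yes* if and only if `out`$(\bar a)\in\mathcal Q(D)$.

We can also arrange the following.

**(b)** The input head starts on the first letter, moves right or stays, and never leaves the word. There is one work tape, infinite to the right, over $\{0,1\}$. Initially it holds only zeros and its head is on the first cell.

**(c)** For a suitable constant $d$, the work head stays within the first $\exp_{k-1}(n^d)$ cells.

For (b), stop copying when the `more` bit is false, and code the work symbols by bit blocks of fixed length, with the blank coded by zeros. For $n\ge2$, any sufficiently large $d$ gives (c). For $n=1$, the word is a single letter, which the machine recognizes by its `more` bit. In that case it answers from its finite control, without moving.

### 4.3 The simulation of the machine

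For each state $s$ we use a predicate `state_s(A,L,W,X,Y,T)`. Here `L` and `W` order the input positions and the addresses, `X` and `Y` are the positions of the two heads, and `T` is the work tape.

Consider a transition that, in state $s$, reads the input letter $c$ and the work bit $b$, writes $b'$, moves both heads right and enters state $s'$. It becomes the rule

```
(13) state_s(A,L,W,X,Y,T) :- <c,b>, succ(L,X,X'), succ(W,Y,Y'),
                             state_s'(A,L,W,X',Y',write_b'(T,Y)).
```

The symbol `<c,b>` abbreviates a list of literals. It contains each test, negated if $c$ assigns it false, followed by `T(Y)` if $b=1$ and by `not T(Y)` if $b=0$. If the work head moves left, we use `succ(W,Y',Y)` instead. If a head stays, we delete its `succ` literal and remove the prime from its variable.

The last two rules accept and start the computation. In (15), `F` is repeated $r$ times.

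```
(14) state_yes(A,L,W,X,Y,T) :- X_1=X_1.
(15) out(A) :- not bad(O,F), not bad(W,Y),
               state_s0(A,lex(O),W,F,...,F,Y,blank).
```

**Proof of Theorem 1.** All variables have order at most $k$, so all predicate constants have order at most $k+1$. Assign strata as follows:

- stratum 1: `neq`, `gap`, `lex`, `more` and `blank`;
- stratum 2: `bad`, `succ`, `write_0` and `write_1`;
- stratum 3: `out` and the `state` predicates.

The bodies in strata 1 and 2 mention only lower strata. Each body in stratum 3 has at most one occurrence of a predicate of stratum 3, and that occurrence is neither negated nor inside an argument. So the program is stratified linear. By Lemma 1, the predicates of strata 1 and 2 have the meanings described above.

Fix $D$, $\bar a$, a strict linear order $O$ on $U$ and a strict linear order $W$ on the addresses. Let $L$ be `lex(O)`. Identify the $i$-th tuple under $L$ with the $i$-th input position, and the $i$-th address under $W$ with the $i$-th work cell.

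The goals `state_s`$(\bar a,L,W,x,y,T)$ are then exactly the configurations on $w(D,\bar a,O)$ whose work head and nonzero work cells lie among the first $N$ cells. Rule (13) leaves $\bar a$, $L$ and $W$ unchanged, and its edges in $G_3$ are exactly the machine steps between these configurations. Rule (14) joins exactly the accepting ones to $\top$. By (b) and (c), the run of the machine stays among these configurations. Hence, by (a), the initial configuration has a path to $\top$ if and only if `out`$(\bar a)\in\mathcal Q(D)$.

By rule (15), the successors of `out`$(\bar a)$ in $G_3$ are these initial configurations, one for each choice of $O$ and $W$. At least one choice exists, and all choices give the same answer. By Lemma 1, `out`$(\bar a)$ is true if and only if it belongs to $\mathcal Q(D)$. ∎

## 5 Space-Efficient Evaluation of Stratified Linear Programs

**Theorem 2.** *Let $k\ge1$, and let $\mathsf P$ be a $(k+1)$-order Stratified Linear Datalog$^\neg$ program that expresses a query $\mathcal Q$. Then a deterministic Turing machine decides whether $p(\bar a)\in\mathcal Q(D)$ in space $\exp_{k-1}(\mathrm{poly}(n))$.*

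**Proof.** Call a quantity *small* if it is at most $\exp_{k-1}(\mathrm{poly}(n))$, with a polynomial that depends only on $\mathsf P$. For each fixed $i$, bounds of the form $\exp_i(\mathrm{poly}(n))$ are closed under sums and products.

By induction on types, a type of order $i$ has at most $\exp_i(\mathrm{poly}(n))$ values. Indeed, $|U|\le n+O(1)$, and a predicate type of order $i$ has $t\le\exp_{i-1}(\mathrm{poly}(n))$ argument tuples and $2^t$ values.

Code an individual by its number. Code a relation by its $t$-bit truth table, with the argument tuples in the lexicographic order of their codes. Values of order at most $k$ then have codes of small length. In small space we can enumerate the values of such a type, and look up an entry of a table by stepping through the argument tuples. Goals, and assignments to the variables of a rule, consist of a bounded number of such values.

We show by induction on $j$ that the truth of goals of stratum $j$ is decidable in small space. For $j=0$ we consult $D$. Let $j>0$.

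*Expressions.* Let $E$ be an expression of $\mathsf P$ that has order at most $k$ and mentions only strata below $j$. We claim that its value under a given assignment is computable in small space. This is immediate if $E$ has type $\iota$. Otherwise $E=h(E_1,\dots,E_m)$, where $m\ge0$ and $h$ is a variable or a predicate constant. Since $h$ has order at most $k+1$, each $E_i$ has order at most $k$.

Compute the values $\bar v$ of the $E_i$ recursively, and then fill in the table of $E$. Its entry at $\bar u$ is $h(\bar v,\bar u)$. This is a table lookup if $h$ is a variable, and a goal of a lower stratum otherwise. The depth of the recursion is bounded by the length of $E$, which proves the claim.

*Edges.* To test whether $G_j$ has a given edge, try every rule of stratum $j$ and every assignment to its variables, reusing space. The atoms in $B$ have order $1\le k$, and the arguments $\bar E$ have order at most $k$. By the claim, each trial takes small space.

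*Paths.* The vertices of $G_j$ can be coded by bit strings of one small length $\ell$. Let $\mathrm{Reach}_i(x,y)$ mean that there is a path of length at most $2^i$ from $x$ to $y$. Then $\mathrm{Reach}_0$ is an equality or edge test, and, as in Savitch (1970),
$$\mathrm{Reach}_{i+1}(x,y)\iff\exists z\,\bigl(\mathrm{Reach}_i(x,z)\wedge\mathrm{Reach}_i(z,y)\bigr).$$
By Lemma 1, a goal $x$ is true if and only if $\mathrm{Reach}_\ell(x,\top)$. Evaluating this recursion, with the vertices $z$ tried in turn, takes $O(\ell)$ stack frames of $O(\ell)$ bits each, plus the space for one edge test. The total is small.

The number of strata depends only on $\mathsf P$, so the theorem follows. ∎

Theorems 1 and 2 together are the Main Theorem.

## 6 Concluding Remarks

The proof also gives a normal form. A stratified program without individual constants expresses a generic query, because renaming the constants of the database renames its unique stable model. Applying Theorem 2 and then Theorem 1 gives the following.

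**Corollary 1.** *Let $k\ge1$. The query expressed by a $(k+1)$-order Stratified Linear Datalog$^\neg$ program without individual constants is also expressed by such a program with three strata above the database, of which only the highest is recursive.*

The simplification relies on variables of order $k$, such as `W`, that occur only in a rule body. The language of the Main Theorem allows them. For $k\ge2$ the simulation of CKR does without them, so counting modules remain useful for fragments that restrict such variables.

## Appendix A Proof of Lemma 1

We recall the semantics of Bogaerts et al. (2024), in the form with pairs used by CKR. Relations are ordered by inclusion, truth values by $\mathit{false}<\mathit{true}$, and individuals by equality. An *interpretation* gives a value to every predicate constant. Interpretations are ordered pointwise.

Given interpretations $I\le J$ and an assignment $\theta$, each expression has a *lower* and an *upper* value.

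- A variable $R$ has the pair $(\theta R,\theta R)$, an individual constant $a$ has $(a,a)$, and a predicate constant $p$ has $(I(p),J(p))$.
- If $E_1$ has the pair $(f,g)$ and $E_2$ has $(l,u)$, then the application $E_1\,E_2$ has
$$\Bigl(\bigwedge_{l\le v\le u}f(v),\ \bigvee_{l\le v\le u}g(v)\Bigr).$$
- An equality has its ordinary truth value in both components. Negation sends $(l,u)$ to $(\neg u,\neg l)$, and conjunction acts componentwise.

The interpretation $A(I,J)_1$ makes a goal $p(\bar v)$ true if and only if some rule with head $p(\bar R)$ has a body with lower value *true* under some $\theta$ with $\theta\bar R=\bar v$. The interpretation $A(I,J)_2$ is defined in the same way from upper values. An interpretation $M$ is a *stable model* if it is the least fixpoint of both $A(\cdot,M)_1$ and $A(M,\cdot)_2$.

**Fact** (Bogaerts et al. 2024, Lemma 6.1, Definition 6.3, Theorems 7.3 and 7.4). *A stratified program has exactly one stable model $M$. The operator $\Phi(I)=A(I,M)_1$ is monotone on the lattice $\{I: I\le M\}$, and $M$ is its least fixpoint.*

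**Proof of Lemma 1.** Suppose that $I\le M$ agrees with $M$ on the strata below $j$, and evaluate expressions with the pair $(I,M)$. By structural induction, an expression or literal over those strata has both its values equal to its ordinary value in $M$. Hence a literal $q(\bar E)$ as in Definition 4 has lower value $I(q)(\bar v)$, where $\bar v$ are the values of $\bar E$ in $M$. For every such $I$ we therefore have:

> (∗) A goal of stratum $j$ is true in $\Phi(I)$ if and only if it has an edge in $G_j$ to $\top$ or to a goal true in $I$.

First take $I=M$. Since $\Phi(M)=M$, induction on the length of a path shows that every goal with a path to $\top$ is true in $M$.

For the converse, obtain $I$ from $M$ by making false every goal of stratum $j$ that has no path to $\top$. By the previous paragraph, the goals of stratum $j$ that are true in $I$ are exactly those with such a path. So (∗) gives $\Phi(I)\le I$ on stratum $j$. On every other stratum, monotonicity gives $\Phi(I)\le\Phi(M)=M=I$.

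Thus $\Phi(I)\le I$. By the Knaster–Tarski theorem, the least fixpoint of $\Phi$ lies below every such $I$, so $M\le I$. Hence every goal of stratum $j$ that is true in $M$ has a path to $\top$. ∎
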